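# The High-Resolution Limit of the Tree-Guided Graphical Lasso

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tree-guided graphical lasso (TGL) estimates a network on the voxels of a brain, with an anatomical atlas as a hierarchical penalty. We ask what becomes of this network as the voxels shrink. We consider standardized data, a fixed atlas, a fixed voxel-level penalty, and region-level weights proportional to the number $p$ of voxels. In this setting the fitted covariance is a factor model of bounded rank, up to an entrywise error $O(1/p)$. The network is, to the corresponding accuracy, a rescaled soft-thresholding of the sample correlations after these factors are removed. When the distribution of the voxel data converges, the rescaled network converges, for almost every choice of weights, to the solution of a convex problem with no log-determinant. Moreover, on any data set, solving TGL on $O(\varepsilon^{-4}\log(1/\varepsilon))$ random voxels gives, with high probability and in time linear in $p$, an implicit solution whose objective per voxel is within $\varepsilon$ of optimal. No smoothness, incoherence or disconnectedness is assumed, and the constants do not depend on the number of samples.

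**Keywords:** Graphical lasso, tree-structural regularization, proximal operator, graph limits, subsampling, brain networks

## 1. INTRODUCTION

A brain has regions, but its voxels are created by the measuring instrument. An estimated brain network should therefore settle down when the same brain is measured on finer and finer grids. The issue is a practical one: in the Allen Developing Mouse Brain Atlas, different ages are recorded at different resolutions.

Yang et al. [21] introduced the tree-guided graphical lasso for these data. It adds to the graphical lasso [6] a Frobenius-norm penalty on each pair of regions in each layer of the atlas. They showed that the proximal operator of the penalty, applied to the sample covariance, can certify that the solution is block diagonal. This rule says nothing about the inside of a block, and a connected network still costs $O(p^3)$ per Newton iteration.

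In this paper we ask: *does the TGL network have a limit as the resolution increases, and how many voxels are needed to find it?* To our knowledge, this question has not been studied. The closest work [18] observes that the ordinary graphical lasso is unstable under grid refinement, and replaces it by a different estimator. We show that a correctly scaled tree penalty already removes the instability, down to the level of single voxels.

Our contributions are listed below. All concern standardized data and a fixed atlas. The first three assume region-level weights $\omega_Bp$, with constants $\omega_B\ge\omega_->0$.

- **Structure.** The estimate is described by thresholding the correlation matrix after removing a matrix of rank at most $4/\omega_-^2$. The error in each off-diagonal entry is $O(p^{-2})$, against a natural scale of $p^{-1}$ (Theorem 1).
- **Limit.** For almost all weights, the rescaled network converges whenever the voxel distribution does, with an explicit rate. The limit has at most $1/\omega_-^2$ factors, a bound that is sharp up to rounding (Theorem 2 and Section 3.1).
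- **Computation.** A random sample of $q$ voxels determines a solution of the full problem whose excess objective per voxel is $O((\log q/q)^{1/4})$, for arbitrary data. For most weights, it is also close to the exact network (Theorem 3).
- **Scaling.** Weights of at least $p$ give the empty network. Weights $o(p)$, with a fixed sample size and a fixed voxel-level penalty in $(0,1)$, put almost all edge weight on nearly identical or opposite voxels (Theorem 4).

**Notation:** We write $\mathrm{soft}(t)=\mathrm{sign}(t)(|t|-\lambda)_+$. For a matrix $X$, $X_{\rm off}$ is its off-diagonal part and $\|X\|_1=\sum|X_{ij}|$. Kernels on a probability space are symmetric and are identified with their integral operators. For kernels, $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $\|\cdot\|_1$ denote the $L^2$ inner product and the $L^2$ and $L^1$ norms under the product measure.

**Organization:** Section 2 presents the formulation, the limit and the algorithm. Section 3 examines a solvable example and other scalings of the weights. Section 4 discusses related work, and Section 5 concludes.

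## 2. TGL AT HIGH RESOLUTION

We first find the form of the estimate at a fixed resolution (Sections 2.1 and 2.2). We then introduce the limit problem (Section 2.3) and show that a finite solution extends to a near-minimizer of it (Section 2.4). Convergence and the algorithm follow in Sections 2.5 and 2.6.

### 2.1 Formulation

Voxel $i$ has a region label $a_i\in[R]=\{1,\dots,R\}$ and a standardized profile $x_i$, which is a unit vector in $\mathbb R^n$. Thus $S_{ij}=\langle x_i,x_j\rangle$. We regard $z_i=(a_i,x_i)$ as a point of the compact space
$$E=[R]\times\{x\in\mathbb R^n:\|x\|=1\},$$
with metric $\|x-x'\|+\mathbf 1[a\ne a']$. Let $\mu_p$ be the uniform measure on the list $z_1,\dots,z_p$.

DEFINITION 1. *An atlas is a finite sequence of nested partitions of $[R]$, called layers, the finest of which consists of singletons. Each unordered pair of groups $G,G'$ in one layer, possibly equal, gives a block $B=(G\times G')\cup(G'\times G)$. The children of $B$ are the blocks of the next finer layer that it contains.*

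Let $\Theta_B$ retain the entries $\Theta_{ij}$ with $i\ne j$ and $(a_i,a_j)\in B$. The TGL estimate $\widehat\Theta$ minimizes, over $\Theta\succ0$,
$$F(\Theta)=-\log\det\Theta+\mathrm{tr}(S\Theta)+\phi(\Theta),\qquad \phi(\Theta)=\lambda\|\Theta_{\rm off}\|_1+\sum_Bw_B\|\Theta_B\|_F. \tag{1}$$
This is problem (3) of [21] with a common leaf weight $\lambda$. We have merged transposed terms, which only rescales their weights.

Throughout Section 2, $\lambda\in[0,1]$ and
$$w_B=\omega_B\,p,\qquad \omega_B\in[\omega_-,\omega_+],\qquad 0<\omega_-\le1,\quad\omega_-<\omega_+. \tag{2}$$
When every region keeps its share of the voxels, (2) is the usual rule that a weight grows like the square root of the size of its block [22]. Put
$$M=\omega_-^{-2},\qquad r=\lfloor4M\rfloor .$$
In this section, $C$ and $O(\cdot)$ depend only on the atlas and on $\omega_\pm$. They do not depend on $p$, $n$ or the data.

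For small $t>0$ we have $F(\Theta)\ge-\log\det\Theta+\mathrm{tr}(((1-t)S+tI)\Theta)$. Hence the minimizer exists, and it is unique by strict convexity. With $W=\widehat\Theta^{-1}$, the optimality condition $W-S\in\partial\phi(\widehat\Theta)$ gives
$$W_{ii}=1,\qquad \mathrm{tr}(S\widehat\Theta)+\phi(\widehat\Theta)=p,\qquad \mathrm{tr}((W-S)H)\le\phi(H)\ \text{ for all symmetric }H. \tag{3}$$

### 2.2 Thresholding After Removing Factors

THEOREM 1. *Under (2), for any data there are numbers $c_{ab}=c_{ba}\in[0,M]$ and vectors $g_1,\dots,g_p$ in the open unit ball of $\mathbb R^r$ such that, for all $i\ne j$,*
$$p\,\widehat\Theta_{ij}=c_{a_ia_j}\,\mathrm{soft}(W_{ij}-S_{ij}),\qquad |W_{ij}-\langle g_i,g_j\rangle|\le 10M^2/p. \tag{4}$$
*Moreover, $c_{ab}\le\sqrt M\,\|\widehat\Theta_B\|_F$ for every block $B\ni(a,b)$, and*
$$1\le\widehat\Theta_{ii}\le3M,\qquad \frac1{1-\|g_i\|^2}=\widehat\Theta_{ii}+O(1/p),\qquad \Big\|\sum_j\widehat\Theta_{ij}g_j\Big\|=O(p^{-1/2}). \tag{5}$$

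PROOF. The blocks of a layer cover all pairs. So (3) gives $\omega_-p\|\widehat\Theta_{\rm off}\|_F\le\phi(\widehat\Theta)\le p$, that is,
$$\|\widehat\Theta_{\rm off}\|_F\le\sqrt M .$$

If $\widehat\Theta_B=0$ for some $B\ni(a,b)$, set $c_{ab}=0$. Otherwise define $c_{ab}$ by
$$1/c_{ab}=\sum_{B\ni(a,b)}\omega_B/\|\widehat\Theta_B\|_F .$$
In the second case the optimality condition for an entry with labels $(a,b)$ reads
$$W_{ij}-S_{ij}\in\lambda\,\partial|\widehat\Theta_{ij}|+p\widehat\Theta_{ij}/c_{ab}.$$
In both cases the identity in (4) holds, and $c_{ab}\le\|\widehat\Theta_B\|_F/\omega_-\le M$.

Since $|W_{ij}|,|S_{ij}|\le1$, it follows that $|\widehat\Theta_{ij}|\le2M/p$ for $i\neq j$. The equation $(\widehat\Theta W)_{ii}=1$ then gives $\widehat\Theta_{ii}\le1+2M\le 3M$. Also $\widehat\Theta_{ii}\ge1/W_{ii}=1$.

Let $D$ be the diagonal part of $\widehat\Theta$, and write $\widehat\Theta=D^{1/2}(I+N)D^{1/2}$. Then $N\succ-I$ has zero diagonal, $\|N\|_F^2\le M$ and $|N_{ij}|\le2M/p$. In particular, each row of $N$ has norm at most $2M/\sqrt p$.

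At most $r$ eigenvalues of $N$ are $\le-1/2$. Let $Q$ hold their orthonormal eigenvectors, padded with zero columns to size $p\times r$. Let the $g_i$ be the rows of
$$\Gamma=D^{-1/2}N(I+N)^{-1/2}Q .$$
The identity $(I+N)^{-1}=I-N+N(I+N)^{-1}N$ yields
$$W=D^{-1}+\Gamma\Gamma^T+D^{-1/2}(NYN-N)D^{-1/2},\qquad Y=(I+N)^{-1}(I-QQ^T).$$
Here $0\preceq Y\preceq2I$, so $|(NYN)_{ij}|\le8M^2/p$. The off-diagonal entries now give the inequality in (4). The diagonal entries give
$$0\le 1-\|g_i\|^2-1/\widehat\Theta_{ii}\le8M^2/p,$$
which proves $\|g_i\|<1$ and the second part of (5). Finally, $\widehat\Theta\Gamma=D^{1/2}N(I+N)^{1/2}Q$ has rows of norm at most $\sqrt{3M}\cdot2M/\sqrt p$. □

Soft-thresholding is the leaf step of the proximal operator used in [21], so Theorem 1 extends the link between that operator and the estimate from blocks to individual edges. An edge is absent if $|S_{ij}-\langle g_i,g_j\rangle|\le\lambda-10M^2/p$. It is present if this quantity exceeds $\lambda+10M^2/p$ and $c_{a_ia_j}>0$.

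### 2.3 The Limit Problem

Let $\mu$ be a probability measure on $E$, or the uniform measure on a list of voxels in which repeated points are treated as distinct. Put $s(z,z')=\langle x,x'\rangle$. For a kernel $L$, let $L_B$ and $L_{ab}$ be its restrictions to labels in $B$ and to labels $(a,b)$. Define
$$\Phi(L)=\lambda\|L\|_1+\sum_B\omega_B\|L_B\|,\qquad J(d,L)=\int(d-\log d)\,d\mu+\langle s,L\rangle+\Phi(L).$$
The limit problem is
$$V=\inf\Big\{J(d,L):\ \int d\,h^2\,d\mu+\langle h,Lh\rangle\ge0\ \text{ for all }h\in L^2(\mu)\Big\}. \tag{6}$$
Here $L$ is square integrable, and $d$ is a positive function bounded away from $0$ and $\infty$. The function $d$ stands for the diagonal of $\Theta$, and $L$ stands for $p\,\Theta_{\rm off}$.

We record a normalization. Applying the constraint to the coordinates of $x$ gives $\int d\,d\mu+\langle s,L\rangle\ge0$. The best positive multiple of a feasible pair satisfies $\int d\,d\mu+\langle s,L\rangle+\Phi(L)=1$, and hence $\Phi(L)\le1$. Therefore the infimum may be restricted to
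$$\|L\|\le1/\min_B\omega_B, \tag{7}$$
and every minimizer satisfies (7).

We certify optimality with the recursion behind the screening rule of [21]. For a kernel $Z$, let $U=\mathrm{soft}(Z)$ and set
$$\rho_B=(\|U_B\|-\omega_B)_+\ \text{ in the finest layer},\qquad \rho_B=\Big(\big(\textstyle\sum_{B'\text{ child of }B}\rho_{B'}^2\big)^{1/2}-\omega_B\Big)_+\ \text{ above it}.$$
Let $\mathrm{Res}(Z)$ be the Euclidean norm of the $\rho_B$ in the top layer. This is the norm of the proximal point of $Z$ [8, 10]. Because $t\mapsto(\sqrt t-\omega_B)_+$ is Lipschitz, $\mathrm{Res}(Z)$ is a $C$-Lipschitz function of the numbers $\|U_{ab}\|^2$. That function does not depend on $\mu$.

LEMMA 1. *For all $L$, $\langle Z,L\rangle\le\Phi(L)+\mathrm{Res}(Z)\|L\|$. If $\mathrm{Res}(Z)>0$, equality holds for some $L\ne0$.*

PROOF. Start from $\langle Z,L_B\rangle\le\lambda\|L_B\|_1+\langle U,L_B\rangle$. Induction up the tree, with Cauchy–Schwarz at each step, gives
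$$\langle Z,L_B\rangle\le\lambda\|L_B\|_1+\sum_{B'}\omega_{B'}\|L_{B'}\|+\rho_B\|L_B\|,$$
where $B'$ runs over $B$ and its descendants. Sum over the top layer and apply Cauchy–Schwarz once more. For equality, start from $U$ and rescale each block to norm $\rho_B$, from the finest layer upward. The resulting kernel has norm $\mathrm{Res}(Z)$ and makes every step tight. □

DEFINITION 2. *A model is a pair $(c,f)$, where $c\in[0,M]^{R\times R}$ is symmetric and $f:E\to\mathbb R^r$ is measurable with $\|f\|^2\le1-1/(3M)$. It generates*
$$d=\frac1{1-\|f\|^2},\quad K(z,z')=\langle f(z),f(z')\rangle,\quad U=\mathrm{soft}(K-s),\quad L(z,z')=c_{aa'}U(z,z').$$
*Let $A(z,z')=L(z,z')/\sqrt{d(z)d(z')}$, and let $\theta_\mu$ be the least $\theta\ge1$ such that $A\succeq-\theta I$ on $L^2(\mu)$.*

The pair $(\theta_\mu d,L)$ is always feasible. Also $|L|$, $|A|$ and $\theta_\mu$ are at most $2M$.

LEMMA 2. *Every model satisfies $V\ge1-\int\log d\,d\mu-\sqrt M\,\mathrm{Res}(K-s)$.*

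PROOF. Since $1=1/d+\|f\|^2$, every feasible $(d',L')$ satisfies
$$J(d',L')=\int\Big(\frac{d'}d-\log d'\Big)d\mu+\Big[\int d'\|f\|^2d\mu+\langle K,L'\rangle\Big]+\Big[\Phi(L')-\langle K-s,L'\rangle\Big]. \tag{8}$$
The first term is at least $1-\int\log d\,d\mu$. The second is nonnegative, by feasibility applied to the coordinates of $f$. The third is at least $-\mathrm{Res}(K-s)\|L'\|$ by Lemma 1. Now use (7). □

Problem (6) is not strictly convex in $L$, so a small objective gap need not imply a small error. To control this, regard $V$ as a function of the weight vector $\omega$, let $e_B$ be the coordinate vectors, and define
$$\kappa=\kappa(\mu,\omega)=1+\sup_{B,\ 0<\tau\le\omega_-/2}\frac{2V(\omega)-V(\omega+\tau e_B)-V(\omega-\tau e_B)}{\tau^2}.$$

LEMMA 3. *(a) For every $\mu$ and $t>0$, the weights with $\kappa>t$ occupy at most a fraction $C/t$ of the box in (2). In particular, $\kappa<\infty$ for almost every $\omega$.*

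*(b) Let $\kappa<\infty$. If two feasible pairs have values at most $V+\varepsilon$ and $\|L\|,\|L'\|\le2M$, then $\|L-L'\|^2\le C\kappa\varepsilon$.*

PROOF. (a) Consider weights that are all at least $\omega_-/2$. By (7), $V$ is there an infimum of affine functions with partial slopes in $[0,2/\omega_-]$. It is finite because $J\ge1-\|L\|$. Along a coordinate line, $m=-V''$ is therefore a positive measure of mass at most $2/\omega_-$.

The second difference at a point $u$ of the line is at most $\tau\,m((u-\tau,u+\tau))$. The Hardy–Littlewood maximal inequality states that
$$\mathrm{Leb}\Big\{u:\ \sup_\tau \frac{m((u-\tau,u+\tau))}{2\tau}>t\Big\}\le\frac{3\,m(\mathbb R)}t .$$
Apply Fubini's theorem and sum over $B$.

(b) Test $V(\omega+\tau e_B)$ with one pair and $V(\omega-\tau e_B)$ with the other, and then exchange them. This gives
$$\big|\,\|L_B\|-\|L'_B\|\,\big|\le2\varepsilon/\tau+\kappa\tau .$$
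If $\sqrt{\varepsilon/\kappa}>\omega_-/2$, the claim is trivial. Otherwise take $\tau=\sqrt{\varepsilon/\kappa}$, or let $\tau\to0$ if $\varepsilon=0$. The right side becomes $3\sqrt{\kappa\varepsilon}$.

The midpoint of the two pairs is feasible, so its value is at least $V$. By convexity of each term of $J$,
$$\|L_B\|+\|L'_B\|-\|L_B+L'_B\|\le2\varepsilon/\omega_- .$$
Insert both bounds into the parallelogram identity
$$\|L_B-L'_B\|^2=(\|L_B\|-\|L'_B\|)^2+(\|L_B\|+\|L'_B\|)^2-\|L_B+L'_B\|^2,$$
and sum over one layer. □

### 2.4 Extension to Unseen Voxels

Take $c$ and $g_j$ from Theorem 1. For any $z=(a,x)\in E$, let $f(z)$ minimize
$$H_z(v)=-\tfrac12\log(1-\|v\|^2)+\frac1{2p}\sum_{j=1}^pc_{aa_j}\,\mathrm{soft}\big(\langle v,g_j\rangle-\langle x,x_j\rangle\big)^2 \tag{9}$$
over $\|v\|<1$. We call $(c,f)$ the *fitted model*.

LEMMA 4. *The pair $(c,f)$ is a model, and $f$ is $C$-Lipschitz. For $i\ne j$, the values $d(z_i)$, $K(z_i,z_j)$ and $L(z_i,z_j)$ are within $O(p^{-1/2})$ of $\widehat\Theta_{ii}$, $W_{ij}$ and $p\widehat\Theta_{ij}$, respectively.*

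PROOF. The function $H_z$ is 1-strongly convex, so $\|v-f(z)\|\le\|\nabla H_z(v)\|$ for every $v$. Its gradient is
$$\nabla H_z(v)=\frac v{1-\|v\|^2}+\frac1p\sum_jc_{aa_j}\,\mathrm{soft}\big(\langle v,g_j\rangle-\langle x,x_j\rangle\big)g_j .$$
Each summand has norm at most $2M$. Thus $\|f\|/(1-\|f\|^2)\le2M$, which gives $d\le1+2M\le3M$.

Replacing $x$ by $x'$ changes the gradient by at most $M\|x-x'\|$. Points with different labels are at distance at least 1. Hence $f$ is $C$-Lipschitz.

By (4) and (5),
$$\nabla H_{z_i}(g_i)=\sum_j\widehat\Theta_{ij}g_j+O(1/p)=O(p^{-1/2}).$$
So $f(z_i)=g_i+O(p^{-1/2})$, and the remaining claims follow from (4) and (5). □

The quality of the fitted model under another measure depends on only finitely many statistics:
$$\int d\,d\mu,\qquad\langle s,U_{ab}\rangle,\qquad\|U_{ab}\|_1,\qquad\|U_{ab}\|^2\qquad(a,b\in[R]). \tag{10}$$
For $\eta\ge p^{-1/2}$, call a model *$\eta$-accurate* for $\mu$ if each statistic in (10) changes by at most $\eta$ when $\mu$ is replaced by $\mu_p$, and $\theta_\mu\le\theta_{\mu_p}+\eta$.

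LEMMA 5. *If the fitted model is $\eta$-accurate for $\mu$, then under $\mu$*
$$\theta_\mu=1+O(\eta),\qquad\mathrm{Res}(K-s)=O(\eta),\qquad J(d,L)=1-\int\log d\,d\mu+O(\eta). \tag{11}$$
*Consequently, the feasible pair $(\theta_\mu d,L)$ has value at most $V+C\eta$.*

PROOF. On $L^2(\mu_p)$, the operator $A$ is the matrix $[A(z_i,z_j)/p]$. By Lemma 4, it differs from $N\succ-I$ by $O(p^{-3/2})$ in each off-diagonal entry and by $O(1/p)$ on the diagonal. Hence $\theta_{\mu_p}=1+O(p^{-1/2})$, which gives the first claim.

Lemma 4 and accuracy give
$$\|U_{ab}\|^2=p^{-2}\sum_{a_i=a,\ a_j=b}\mathrm{soft}(W_{ij}-S_{ij})^2+O(\eta). \tag{12}$$
Regard $W-S$ as a kernel under $\mu_p$. The last part of (3) gives $\langle W-S,L'\rangle\le\Phi(L')$ for all $L'$, so $\mathrm{Res}(W-S)=0$ by Lemma 1. The second claim follows from (12) and the Lipschitz property of $\mathrm{Res}$.

Let $t_B=\|\widehat\Theta_B\|_F\le\sqrt M$. Multiply (12) by $c_{ab}^2\le Mt_B^2$ and sum over $(a,b)\in B$. By (4), this gives $\|L_B\|^2=t_B^2+O(t_B^2\eta)$. Hence $\|L_B\|=t_B+O(\eta)$, even when $t_B$ is small or zero. The other statistics in (10) give
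$$\|L\|_1=\|\widehat\Theta_{\rm off}\|_1/p+O(\eta),\qquad\int d\,d\mu+\langle s,L\rangle=\mathrm{tr}(S\widehat\Theta)/p+O(\eta).$$
Adding these and using $\mathrm{tr}(S\widehat\Theta)+\phi(\widehat\Theta)=p$ proves the third claim. The consequence follows from Lemma 2. □

Let $\mathcal W$ denote the 1-Wasserstein distance on $E$. Part (b) of the next lemma combines Maurey's sampling argument [14] with a sample-compression union bound [9].

LEMMA 6. *(a) The fitted model is always $C(p^{-1/2}+\mathcal W(\mu_p,\mu))$-accurate for $\mu$.*

*(b) If the $p\ge2$ voxels are independent draws from $\mu$, it is $C(\log p/p)^{1/4}$-accurate with probability at least $1-1/p$.*

PROOF. We first reduce the condition on $\theta$ to two more statistics. There is nothing to prove if $\theta_\mu=1$. Otherwise, $A$ has a unit eigenfunction $h\in L^2(\mu)$ with eigenvalue $-\theta_\mu$. Define it on all of $E$ by
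$$h(z)=-\theta_\mu^{-1}\int A(z,z')h(z')\,d\mu(z').$$
Then $|h|\le2M$. Under $\mu_p$ we have $\theta_{\mu_p}\int h^2+\langle h,Ah\rangle\ge0$. Therefore, if the two statistics
$$\int h^2,\qquad\langle h,Ah\rangle \tag{13}$$
change by at most $\eta$ between $\mu$ and $\mu_p$, then $\theta_\mu\le\theta_{\mu_p}+C\eta$. Every statistic in (10) and (13) is the integral of a function of one or two points that is bounded by $C$.

(a) By Lemma 4, all these integrands are $C$-Lipschitz, including those that involve $h$.

(b) Let $k=\lceil\sqrt{p/\log p}\,\rceil$. We approximate the fitted model by one with a short description.

Fix the voxels, and draw $k$ indices independently and uniformly from $[p]$. Replace the average over $j$ in (9) by the average over these indices, and call the new minimizer $f'$. At $f(z)$, the new gradient is a centered average of $k$ independent vectors of norm at most $2M$. Hence $\mathbb E\|f(z)-f'(z)\|^2\le4M^2/k$ for each $z$. Some choice of indices therefore satisfies
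$$\int\|f-f'\|^2\,d(\mu+\mu_p)\le8M^2/k .$$

Next, round the entries of $c$ and of the $k$ chosen vectors $g_j$ toward zero, to multiples of $1/p$. This changes the gradient, and hence $f'$, by $O(1/p)$ uniformly. The result is still a model, by the gradient bound in Lemma 4.

Under any probability measure $\nu$, the statistics (10) are $C$-Lipschitz in $(c,f)$ for the norm $\max|c_{ab}|+\|f\|_{L^2(\nu)}$. So is $\theta_\nu$, because the operator norm is at most the Hilbert–Schmidt norm. Passing to the rounded model therefore costs $O(k^{-1/2})$ in accuracy.

A rounded model is determined by a *description*, consisting of $k$ indices and the rounded numbers, together with the voxels at those indices. The number of possible descriptions is at most
$$p^k(2p+1)^{rk}(Mp+1)^{R^2}\le e^{Ck\log p}.$$

Fix a description and condition on the voxels that it names. The model and its eigenfunction $h$ are then fixed, and the other voxels remain independent. Each statistic in (10) and (13), computed under $\mu_p$, has conditional mean within $Ck/p$ of its value under $\mu$. It changes by at most $C/p$ when one of the other voxels changes.

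McDiarmid's inequality [13] bounds the probability of a deviation larger than $t$ by $2\exp(-2t^2/(pb^2))$, for a function of at most $p$ independent variables with differences bounded by $b$. Take $t=C'\sqrt{k\log p/p}$ with $C'$ large, and sum over all descriptions and statistics. The total failure probability is at most $1/p$. Finally,
$$t+k/p+k^{-1/2}=O((\log p/p)^{1/4}).\qquad□$$

### 2.5 Convergence

Write $L_p$ for the kernel of the model fitted to $p$ voxels. By Lemma 4, it interpolates $p\widehat\Theta_{\rm off}$ up to $O(p^{-1/2})$.

THEOREM 2. *Assume (2), and let $\mu$ be any probability measure on $E$.*

*(a) Problem (6) has a minimizer $(d^*,L^*)$ generated by a model with Lipschitz $f^*$. In particular,*
$$L^*(z,z')=c^*_{aa'}\,\mathrm{soft}\big(K^*(z,z')-s(z,z')\big),$$
*where $K^*$ is positive semidefinite and has rank at most $\omega_-^{-2}$ on $L^2(\mu)$.*

*Suppose further that $\kappa=\kappa(\mu,\omega)<\infty$, as holds for almost every $\omega$.*

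*(b) The minimizer is unique up to null sets, and $L^*\ne0$ if and only if $\mathrm{Res}(s)>0$.*

*(c) For every list of voxels,*
$$\|L_p-L^*\|^2\le C\kappa\,\big(p^{-1/2}+\mathcal W(\mu_p,\mu)\big).$$
*For $p\ge2$ independent draws from $\mu$, $\|L_p-L^*\|^2\le C\kappa(\log p/p)^{1/4}$ with probability at least $1-1/p$.*

*(d) If $\mu_p\to\mu$ weakly and all voxels lie in the support of $\mu$, then*
$$\max_{i\ne j}\big|p\,\widehat\Theta_{ij}-L^*(z_i,z_j)\big|\to0 .$$

PROOF. (a) Choose lists with $\mathcal W(\mu_p,\mu)\to0$. By Lemma 4 and the Arzelà–Ascoli theorem, a subsequence of the fitted models converges uniformly to a Lipschitz model $(c^*,f^*)$. By Lemmas 5 and 6(a), this model satisfies (11) with $\eta=0$. Hence $(d^*,L^*)$ is feasible, and it is optimal by Lemma 2.

Apply (8) to this model with $(d',L')=(d^*,L^*)$. Both brackets are nonnegative and their sum is zero. The first bracket is the sum of the values of the positive semidefinite form $d^*+L^*$ at the coordinates of $f^*$. Each coordinate therefore lies in the null space of $d^*+L^*$. The dimension of that space is the multiplicity of $-1$ as an eigenvalue of the kernel $A^*$ generated by the model. By (7), this multiplicity is at most
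$$\|A^*\|^2\le\|L^*\|^2\le M .$$

(b) Lemma 3(b) with $\varepsilon=0$ shows that $L^*$ is unique. Strict convexity of $-\log$ does the same for $d^*$.

If $\mathrm{Res}(s)=0$, Lemma 2 with $f=0$ gives $V\ge1=J(1,0)$, so $L^*=0$. If $\mathrm{Res}(s)>0$, Lemma 1 supplies $L'$ with $\langle s,L'\rangle+\Phi(L')<0$. For small $t>0$, the pair $(1,tL')$ is feasible and has value below 1. Since $J(d,0)\ge1$ for every $d$, we get $L^*\ne0$.

(c) Combine Lemmas 6, 5 and 3(b).

(d) Since $E$ is compact, $\mathcal W(\mu_p,\mu)\to0$. The kernels $L_p$ are uniformly Lipschitz and converge to $L^*$ in $L^2(\mu\otimes\mu)$. They therefore converge uniformly on the support of $\mu\otimes\mu$. Apply Lemma 4. □

For example, suppose that the regions are finite unions of boxes in $\mathbb R^3$ and that the profile is Lipschitz on each region. Regular grids then give $\mathcal W(\mu_p,\mu)=O(p^{-1/3})$, with a constant depending on the regions and the profile.

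### 2.6 Algorithm

We now take $\mu$ to be the uniform measure on a given data set and fit a model to a small sample from it. The constant $C_0$ below depends only on the atlas and $\omega_\pm$.

**Algorithm 1: Subsampled TGL**

**Input:** voxels $z_1,\dots,z_p$; the atlas; $\lambda$; $\{\omega_B\}$; a sample size $2\le q\le p$.

1. Draw $q$ voxels uniformly with replacement, and solve (1) on them with weights $\omega_Bq$.
2. Form $c$ and $g_1,\dots,g_q$ as in Theorem 1.
3. For each $i\le p$, compute $f(z_i)$ from (9), averaging over the $q$ sampled voxels.

**Output:** $c$ and $f(z_1),\dots,f(z_p)$, which represent
$$\widetilde\Theta=(1+C_0\varepsilon)\,\mathrm{Diag}(d(z_i))+\tfrac1p\,[L(z_i,z_j)]_{i,j},\qquad\varepsilon=(\log q/q)^{1/4}.$$

THEOREM 3. *Assume (2). For every standardized data set, with probability at least $1-1/q$, the matrix $\widetilde\Theta$ is positive definite and*
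$$\frac{F(\widetilde\Theta)-F(\widehat\Theta)}p\le C\varepsilon,\qquad\|(\widetilde\Theta-\widehat\Theta)_{\rm off}\|_F^2\le C\,\kappa(\mu_p,\omega)\,\varepsilon .$$
*Apart from Steps 1 and 2, which involve only $q$ voxels, the algorithm uses $O(pq(n+\log q))$ arithmetic operations.*

PROOF. Apply Lemmas 6(b) and 5 to the sample, with $\mu=\mu_p$. With the stated probability,
$$\theta_\mu\le1+C_1\varepsilon,\qquad J(d,L)\le V+C\varepsilon .$$
Take $C_0\ge C_1+1$, and put $\beta=1+C_0\varepsilon$. The eigenvalues $\tau_l$ of $[A(z_i,z_j)/p]$ satisfy $\beta+\tau_l\ge\varepsilon$, so $\widetilde\Theta\succ0$.

Since $\sum\tau_l^2\le4M^2$, at most $16M^2$ of these eigenvalues are below $-1/2$. Each of the others satisfies $-\log(\beta+\tau_l)\le2|\tau_l|$. Hence
$$-\log\det\widetilde\Theta\le-\sum_i\log d(z_i)+C\log(1/\varepsilon)+C\sqrt p .$$
Also $\mathrm{tr}(S\widetilde\Theta)/p=\beta\int d\,d\mu+\langle s,L\rangle$ and $\phi(\widetilde\Theta)/p\le\Phi(L)$. As $q\le p$, these give $F(\widetilde\Theta)/p\le V+C\varepsilon$.

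In the other direction, the diagonal of $\widehat\Theta$ and the kernel $p\widehat\Theta_{\rm off}$ form a feasible pair. Hadamard's inequality $\det\widehat\Theta\le\prod_i\widehat\Theta_{ii}$ then gives $V\le F(\widehat\Theta)/p$. This proves the first bound.

The model fitted to all $p$ voxels is trivially $p^{-1/2}$-accurate for $\mu_p$. Lemmas 5 and 3(b) therefore give $\|L-L_p\|^2\le C\kappa\varepsilon$. Lemma 4 turns this into the second bound.

Each voxel requires $q$ inner products in $\mathbb R^n$. On the ball $\|v\|^2\le1-1/(3M)$, the function (9) is 1-strongly convex with a $C$-Lipschitz gradient. Projected gradient descent reaches accuracy $1/q$ in $O(\log q)$ steps, each costing $O(q)$. This inexactness changes $d$ and $L$ by $O(1/q)$ uniformly, which the constants absorb. □

The Frobenius bound is a relative error, unless the proximal operator already removes almost all of $S$. Indeed, if $\|\widehat\Theta_{\rm off}\|_F<1/2$, then all $g_i$ vanish in Theorem 1. Then (4) and $\mathrm{Res}(W-S)=0$ force $\mathrm{Res}(S_{\rm off})=O(1/p)$.

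## 3. ANALYTICAL EVALUATION

We report no numerical experiments. Instead, we examine which parts of the results are necessary.

### 3.1 A Solvable Example

Take a single block with weight $\omega=\omega_-$, let $\lambda=0$, and let $\mu$ be uniform on the unit sphere of $\mathbb R^n$. Then $ns$ is the orthogonal projection onto linear functions, and $\|s\|=n^{-1/2}$.

Suppose $n<\omega^{-2}$. The model $c=\omega^{-2}$, $f(x)=(1-\omega\sqrt n)^{1/2}x$ generates
$$d=1/(\omega\sqrt n),\qquad L=-d\,ns .$$
This pair is feasible, $\mathrm{Res}(K-s)=0$, and $J=1-\log d$. It is therefore optimal by Lemma 2. The value $V=1+\log(\omega\sqrt n)$ is smooth near $\omega$, so $\kappa<\infty$ and the minimizer is unique.

Any model generating this pair has $K=s+L/c$, a multiple of $s$. The multiple is nonzero because $d>1$, so the rank is $n$. Hence the rank bound in Theorem 2 is sharp up to rounding.

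If instead $n=\omega^{-2}$, all pairs $(1,-ts)$ with $0\le t\le n$ are optimal. Thus the uniqueness statement needs its exceptional set of weights.

### 3.2 Other Scalings of the Weights

We now drop (2) and keep the atlas fixed.

THEOREM 4. *(a) If $w_B\ge p$ for all $B$, then $\widehat\Theta=I$.*

*(b) Fix $n$ and $\lambda\in(0,1)$. If $\max_Bw_B=o(p)$, then for any sequence of standardized data sets,*
$$\frac1p\sum_{i\ne j}|\widehat\Theta_{ij}|\to\frac1\lambda,\qquad\frac1p\sum_{i\ne j}|\widehat\Theta_{ij}|\,(1-|S_{ij}|)\to0 .$$

*(c) If in (b) $\max_Bw_B=O(1/p)$, then $\mathrm{KL}\big(\mathcal N(0,\Theta_0^{-1})\,\|\,\mathcal N(0,\widehat\Theta^{-1})\big)\to0$, where $\Theta_0$ is the graphical lasso estimate with the same $\lambda$.*

PROOF. (a) Since $\|S_B\|_F\le p$, we have $I-S\in\partial\phi(I)$.

(b) Write $\psi(\Theta)=\sum_Bw_B\|\Theta_B\|_F$, and let $t_l$ be the eigenvalues of $\lambda\Theta$. Rearranging (1) gives
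$$F(\Theta)-p-p\log\lambda=\sum_l(t_l-1-\log t_l)+(1-\lambda)\,\mathrm{tr}(S\Theta)+\lambda\sum_{i\ne j}\big(|\Theta_{ij}|+S_{ij}\Theta_{ij}\big)+\psi(\Theta). \tag{14}$$
All four terms on the right are nonnegative.

Partition the sphere into $m=m(\delta,n)$ cells of diameter at most $\delta$. Let $P$ be the projection that averages over the voxels in each cell, and put $T=I-(1-1/p)P$. Then
$$-\log\det T\le m\log p,\quad\mathrm{tr}(ST)\le p\delta^2+1,\quad\|T_{\rm off}\|_1\le p,\quad\|T_{\rm off}\|_F\le\sqrt m .$$
So the left side of (14) at $T/\lambda$ is at most $p\delta^2/\lambda+o(p)$. Since $\delta$ is arbitrary, all four terms are $o(p)$ at $\widehat\Theta$.

The third term gives the second limit. The first limit follows from (3), since
$$\lambda\|\widehat\Theta_{\rm off}\|_1=p-\mathrm{tr}(S\widehat\Theta)-\psi(\widehat\Theta)=p-o(p).$$

(c) Let $F_0=F-\psi$. The subgradient inequality at $\Theta_0$ and the optimality of $\widehat\Theta$ give
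$$2\,\mathrm{KL}\le F_0(\widehat\Theta)-F_0(\Theta_0)\le\psi(\Theta_0).$$
The proof of (b) also applies with zero weights, so the first sum in (14) is $o(p)$ at $\Theta_0$. Because $t-1-\log t\ge\frac14\min\{(t-1)^2,|t-1|\}$, we obtain $\|\lambda\Theta_0-I\|_F=o(p)$. Hence $\psi(\Theta_0)=o(1)$. □

If the profiles have an atomless limiting distribution, part (b) places almost all edge weight on a vanishing fraction of the pairs. No limit as in Theorem 2(d) is then possible.

The weights reported for the synthetic experiments of [21] are inversely proportional to the square root of the block size. When the regions keep positive shares of the voxels, these weights fall under part (c). The effect of the atlas on the fitted distribution then disappears under refinement. Theorems 2 and 4 suggest multiplying by the square root instead.

## 4. RELATED WORK

Exact block screening for the graphical lasso is due to Witten et al. [20] and Mazumder and Hastie [12]. Yang et al. [21] related screening to the proximal operator, and Vu [16] explained it through symmetry. These rules are exact, but they help only when the network splits. Fattahi and Sojoudi [5] give conditions, aimed at sparse graphs and large penalties, under which thresholding $S$ recovers the support of the graphical lasso. For TGL under (2), Theorem 1 needs no condition on the correlation matrix. Theorem 3 is approximate, but it covers connected networks and never forms $S$.

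The closest work on resolution is the functional graphical lasso of Waghmare, Masak and Panaretos [18]. They obtain a meaningful continuum objective by passing to correlation operators and the Carleman–Fredholm determinant, and they prove statistical guarantees for the graph between the random functions. Waghmare and Panaretos [17] study conditional independence graphs on a continuum at a prescribed resolution. We leave the finite estimator unchanged and find the limit of its voxel-level entries. That limit is a signed graphon in the sense of [11]. Sihag et al. [15] use graphon limits of covariance matrices to transfer neural networks between brain parcellations. Our object is the solution of a penalized likelihood problem, whose stability does not follow from convergence of its input.

Thresholding after removing factors resembles the POET covariance estimator [4], and sparse-plus-low-rank precision matrices appear in [3]. Both put the low-rank term into the model by design, whereas here it is produced by a penalty intended for group sparsity. The extension (9) is a nonlinear relative of the Nyström method [19]. Constant-size subsamples are known to approximate the optimal values of dense semidefinite relaxations [2] and of quadratic problems [7], following earlier work on dense constraint satisfaction [1]. Theorem 3 gives a result of this kind for a log-determinant problem, and it recovers the solution as well as the value.

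## 5. CONCLUSION AND FUTURE WORK

For standardized data, a fixed atlas and almost every choice of region-level weights proportional to $p$, the TGL network has a high-resolution limit whenever the voxel distribution converges. The limit is a regionwise rescaled thresholding of the correlations after a bounded number of factors are removed. It can be approximated from a random sample of voxels whose size does not depend on the resolution.

Several questions remain. Theorem 2 describes edge weights on the scale $1/p$ and does not decide whether weaker edges are exactly zero. Our constants grow with the atlas and with $1/\omega_-$, and we do not know whether the sampling exponent $1/4$ is optimal. Finally, the results concern the estimator on given data. When its limit recovers the conditional independence structure of an underlying random field is a separate statistical question.
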